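# Non-Episodic Finite-Horizon RL with Growing Lookahead: Only Θ(S log(SA/ε)) Doublings of the Horizon Are Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a finite-horizon MDP from one trajectory incurs linear regret in the worst case. Existing guarantees therefore need a horizon longer than the diameter or bias span, or they replace the optimal policy by a short lookahead. We show that a given MDP can be hard at only a bounded number of scales of the horizon. We assume only $S$ states and $A$ actions, and we compete with the exact finite-horizon optimum after a short warm-up.

Every transition kernel has at most $S^3$ critical times. If the horizon $T$ lies between consecutive critical times $\tau_-$ and $\tau_+$, and is polynomially large in $S,A,\tau_-$, then regret $\tilde{\mathcal O}(\sqrt{\tau_-SAT})+\mathcal O(ST^2/\tau_+)$ is achievable whatever the diameter. We then give one algorithm for all horizons, whose lookahead grows in proportion to elapsed time. Its per-step regret in excess of $\epsilon$, summed over all doublings of the horizon, is $\mathcal O(S\log(SA/\epsilon))$ on every MDP. A lower bound matches this up to an absolute constant. For any algorithm with sublinear regret on weakly communicating MDPs, the same sum is unbounded.

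## 1 Introduction

A patient goes through a course of treatment once, and a trading session cannot be replayed. Such problems are *non-episodic, finite-horizon* Markov decision processes (MDPs): the learner has one trajectory of length $T$ and no resets.

Reinforcement learning (RL) theory says little about them until $T$ is very large. The optimal average-reward regret bounds become informative only when $T$ exceeds $SA$ times the diameter or bias span (Jaksch et al., 2010; Boone & Zhang, 2024). A single rare transition can make both quantities arbitrarily large.

Xu & Gan (2026) start from this difficulty. Because regret against the optimal policy is linear in the worst case, they learn a $K$-step lookahead thresholding policy instead. They show that for every $K<T$ this target can itself be linearly suboptimal. In experiments, they obtain good results by increasing $K$ over time, or by handing over to an average-reward algorithm. Neither procedure comes with a guarantee against the optimal policy.

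Both negative results choose the MDP *after* the horizon. We ask how many horizons a *single* MDP can make hard. The classical bounds leave open every horizon up to the diameter. We prove that, on a logarithmic scale, the hard horizons have bounded total length, uniformly over all transition probabilities. We make three contributions.

- **Hard horizons are hitting times.** Between consecutive critical times $\tau_-$ and $\tau_+$, any MDP behaves locally like a communicating MDP of diameter $3\tau_-$ (Thm. 3.2). After a warm-up, every span-based regret bound therefore holds with $4\tau_-$ in place of the span, at an extra cost of $\mathcal O(\tau_-+ST^2/\tau_+)$ (Thm. 4.2). Conversely, any large hitting time of any kernel can be turned into a hard horizon (Thm. 2.2).
- **One algorithm serves all horizons.** We introduce LGGL (*LCB-Guided Growing Lookahead*, Algorithm 1), which knows only $S$, $A$ and $\epsilon$. It loses $\mathcal O(m\log(SA/\epsilon))$ doublings, where $m\le S$ is the number of time scales of the MDP (Thm. 4.4).
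- **This count is optimal.** Every learner loses $\Omega(m\log(SA/\epsilon))$ doublings on some MDP, even if it is told $T$ (Thm. 4.6). This determines, up to constants, the trade-off between accuracy at easy horizons and the number of hard ones.

### 1.1 Additional Related Work

**Average-Reward RL.** Regret bounds scale with the diameter (Jaksch et al., 2010) or the bias span (Bartlett & Tewari, 2009; Boone & Zhang, 2024; Zamir et al., 2026). For fixed $S$ and $A$, the number of doublings that they leave uncovered is unbounded. Fruit et al. (2018) and Zamir et al. (2026) prove limits on adapting to rare transitions. Each stage of our lower bound uses a hidden rare transition in the same spirit. The new step is to stack $\Theta(S)$ such stages in one MDP.

**Benchmarks Along the Learner's Trajectory.** Comparing with an optimal policy from the learner's own state goes back to Kearns & Singh (2002) and Kakade (2003), and also underlies the discounted regret of Liu & Su (2020). These guarantees concern a planning horizon much shorter than the trajectory. Our benchmark plans to the terminal time. Growing planning horizons appear in Lattimore & Hutter (2011) and Dong et al. (2022).

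**Horizon-Free Episodic RL.** With resets, the number of episodes needed can be independent of their length (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Our Lemma 4.1 adapts two ideas from this work: estimating transitions to multiplicative accuracy, and exploring with stationary policies that revisit one state–action pair. We combine them with the explore-or-exploit argument of Kearns & Singh.

**Metastability.** Hierarchies of time scales for uncontrolled chains are classical (Freidlin & Wentzell, 1984). Our landmarks are a controlled, non-asymptotic counterpart of the metastable points of Bovier et al. (2002).

## 2 Problem Setup: One Trajectory, Any MDP

An MDP $\mathcal M$ has a state space $\mathcal S$ of size $S\ge2$ and an action space $\mathcal A$ of size $A\ge2$. At step $t=1,2,\dots$ the learner sees $s_t$ and plays $a_t$. It then observes $(r_t,s_{t+1})$, drawn from a fixed unknown law that depends on $(s_t,a_t)$. The reward $r_t\in[0,1]$ has mean $R(s_t,a_t)$, and $s_{t+1}\sim P_{a_t}(s_t,\cdot)$. Policies may be randomized and history dependent. We make no assumption on connectivity or mixing.

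Let $V_n(s)$ be the optimal expected reward over $n$ steps from $s$, and let $Q_n(s,a)=R(s,a)+\sum_{s'}P_a(s,s')V_{n-1}(s')$. The *regret at horizon $T$ after a warm-up of $u$ steps* is

$$
\mathcal R(u,T):=\mathbb E\Big[V_{T-u}(s_{u+1})-\sum_{t=u+1}^T r_t\Big]
=\sum_{t=u+1}^T\mathbb E\big[V_{T-t+1}(s_t)-Q_{T-t+1}(s_t,a_t)\big]. \tag{1}
$$

The summands are nonnegative, so $\mathcal R(u,T)$ is nonincreasing in $u$. They are the costs of Xu & Gan with $K=T$ and the threshold set to the optimal value. The usual regret against the optimal policy is $\mathcal R(0,T)$.

**Definition 2.1 (Lost Doublings).** For $\epsilon\in(0,1]$ and $I_j:=\{2^j,\dots,2^{j+1}-1\}$, let

$$
e_\epsilon(T):=\frac{\mathcal R(\lceil\epsilon T\rceil,T)}{T}\in[0,1],
\qquad
\mathcal L_\epsilon:=\sum_{j=0}^\infty\ \max_{T\in I_j}\big(e_\epsilon(T)-\epsilon\big)_+ .
$$

At most $\mathcal L_\epsilon/\eta$ of the ranges $I_j$ contain a horizon with regret above $(\epsilon+\eta)T$. A learner that does not know $T$ cannot hide its mistakes in the warm-up, because step $t$ is scored at every horizon from $t$ to about $t/\epsilon$. The warm-up only prevents one irreversible mistake from being charged at all later scales.

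### 2.1 Hardness at Hitting Times

For $B\subseteq\mathcal S$, let $H_B$ be the number of steps until the state lies in $B$. The *hitting time* of $B$ is

$$
d(B):=\max\Big\{1,\ \max_s\min_\pi\mathbb E^\pi_s[H_B]\Big\},\qquad d(\emptyset)=\infty .
$$

The diameter is the largest hitting time of a nonempty set. When $d(B)<\infty$, one stationary deterministic policy attains the minimum from every state (Bertsekas & Tsitsiklis, 1991). We call following this policy *homing to $B$*.

Given a kernel and a set $B\ne\mathcal S$, we *place a door on $B$* as follows. Add two absorbing states, one with reward 1, and set all other rewards to 0. Keep the transitions out of $\mathcal S\setminus B$. In version $i\in\{1,2\}$, action $i$ leads from $B$ to the rewarding state, and all other actions lead to the other absorbing state.

A learner that starts in $B$ has $\mathcal R(0,T)\ge(T-1)/2$ on average over the two versions, at every $T$. Some warm-up is therefore unavoidable. Even with a warm-up, horizons close to $d(B)$ remain hard.

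**Theorem 2.2.** *Take any kernel and any $B\neq\mathcal S$ with $d=d(B)<\infty$, and place a door on $B$. There is an initial state with the following property. For every learner, every $1\le u\le d/2$ and every $T\ge4d$, the average of $\mathcal R(u,T)$ over the two versions is at least $T/8$.*

The proof is in Appendix A. The next two sections show that hitting times are the only source of hard horizons.

## 3 Critical Times and Geometric Lookahead

An MDP has $2^S$ sets of states, but only a few of their hitting times matter.

**Definition 3.1 (Landmarks and Critical Times).** For $0\le k\le S$, fix a set $B_k$ that minimizes $d(B)$ among sets of size $k$. Its elements are *landmarks*. Put $D_k:=d(B_k)$, so that

$$\infty=D_0\ge D_1\ge\dots\ge D_S=1 .$$

The *critical times* are the finite values of $d\big((B_k\setminus\{b\})\cup\{y\}\big)$ over $1\le k\le S$, $b\in B_k$ and $y\in\mathcal S$. The *number of time scales* $m$ is the least number of intervals of the form $[x,Sx]$ that cover all finite $D_k$.

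There are at most $S^3$ critical times, and they include every finite $D_k$. They do not depend on the rewards. We always have $m\le S$. If some state can be reached from everywhere in at most $S$ expected steps, as in RiverSwim, then $m=1$ however large the diameter is.

Recall that a weakly communicating MDP has an optimal gain $\rho$ and an optimal bias $h$, which satisfy (Puterman, 1994)

$$\rho+h(s)=\max_a\Big\{R(s,a)+\sum_{s'}P_a(s,s')h(s')\Big\}.$$

Write $\mathrm{sp}(h):=\max h-\min h$. In a communicating MDP, $\mathrm{sp}(h)$ is at most the diameter (Bartlett & Tewari, 2009).

**Theorem 3.2.** *Let $1\le\tau_-<\infty$ and $6S\tau_-\le\tau_+\le\infty$, and suppose that no critical time lies in $(\tau_-,\tau_+)$. Let $k$ satisfy $D_k\le\tau_-<D_{k-1}$. For every $b\in B_k$ there is a weakly communicating MDP $\mathcal M_b$ on the same states and actions such that:*

1. *Its optimal bias has span at most $4\tau_-$.*
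2. *Let $n\ge\tau_-$, and run any policy from $b$ until a stopping time whose mean in $\mathcal M$ is at most $n$. The runs in $\mathcal M$ and $\mathcal M_b$ can be coupled to agree with probability at least $1-3Sn/\tau_+$.*

The proof (Appendix B.1) rests on one observation. If some policy could move from one landmark to another with appreciable probability, we could repeat it until it succeeds. Then $k-1$ landmarks would do almost as well as $k$.

### 3.1 Optimality of Geometric Lookahead

We use a lookahead of random depth. For real $K\ge1$, let $\zeta\in\{1,2,\dots\}$ be geometric with mean $K$, independent of everything else. A *$K$-run* is a run of $\zeta$ steps. Define

$$
v_K^\pi(s):=\frac1K\,\mathbb E^\pi_s\sum_{t=1}^{\zeta}R(s_t,a_t)=\mathbb E^\pi_s\,R(s_\zeta,a_\zeta),
\qquad v_K:=\max_\pi v_K^\pi .
$$

This is the normalized value for discount factor $1-1/K$, so a stationary deterministic policy attains the maximum.

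For $b\in B_k$ with $D_k<\infty$, also define

$$
F_{k,b}(x):=\max_{1\le n\le x}\frac{V_n(b)}{n+D_k},
$$

where $n$ is an integer and $F_{k,b}(x):=0$ for $x<1$. This function is nondecreasing and takes values in $[0,1]$.

**Theorem 3.3.** *Let $\delta\in(0,1]$ and $\Lambda\ge10S/\delta$. Suppose that $\Lambda D_k\le T\le D_{k-1}/\Lambda$, that $b\in B_k$, and that $T/(\delta\Lambda)\le K\le T$. Then:*

1. *If any policy is run from $b$ for a fixed number of steps, at most $T$, its final state $s$ satisfies $\mathbb E\,v_K(s)\ge v_K(b)-2\delta$.*
2. *$V_T(b)/T\le v_K(b)+F_{k,b}(T)-F_{k,b}(T/\Lambda)+5\delta$.*
3. *If no critical time lies in $(T/\Lambda,\Lambda T)$, then $V_T(b)/T\le v_K(b)+5\delta$.*

The proof is in Appendix B.2. Part 1 says that exploration is safe once a landmark has been visited. Part 2 bounds the advantage of full-horizon planning by an increment of a bounded monotone function. That advantage can therefore be large at only a few scales.

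## 4 Online Growing Lookahead

We first describe the algorithm. Section 4.1 treats one given horizon, Section 4.2 treats all horizons at once, and Section 4.3 gives the lower bound.

Given $\epsilon\in(0,1]$, set

$$
\delta=\frac{\epsilon}{40},\quad
\theta=\frac{\delta}{2S},\quad
n_0=\Big\lceil\frac{4S^4A}{\delta^3}\Big\rceil,\quad
M=\frac{4S^5A^3n_0}{\delta^2},\quad
\Lambda=\frac{2M}{\delta^2}.
$$

Thus $\Lambda=\mathcal O(S^9A^4/\epsilon^7)$. The lookahead depth at time $t\in I_j$ is $K_t:=\max\{1,2^j/M\}$.

An *item* is either a pair $(s,a)$ or a triple $(s,a,s')$ with $s'\ne s$. There are $S^2A$ items. An item becomes *known* when it has occurred $n_0$ times, and its estimate is then fixed permanently.

- For a pair, $\hat R(s,a)$ is the average of its first $n_0$ rewards.
- For a triple that becomes known at the $N$-th play of $(s,a)$, we use the lower confidence bound $\hat P_a(s,s')=(1-\theta)n_0/N$.

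Unknown items have estimate 0. The remaining mass of each row of $\hat P$ goes on the self-loop. If the off-diagonal estimates of a row sum to more than 1, we normalize them.

> **Algorithm 1. LGGL: LCB-Guided Growing Lookahead**
>
> **Input:** $S$, $A$, $\epsilon$.
>
> **For** $t=1,2,\dots$:
>
> 1. Replan if $t$ is a power of two. At all other times, replan with probability $1/K_t$.
> 2. When replanning, draw a stationary deterministic policy $\pi$ as follows.
>    - *Exploit*, with probability $1-\delta$: let $\pi$ maximize $v^\pi_{K_t}$ in the model $(\hat P,\hat R)$.
>    - *Probe*, with probability $\delta$: draw a pair $(x,a)$ uniformly. Let $\pi(x)=a$. Elsewhere, let $\pi$ maximize $\mathbb E\,(1-1/K_t)^{H_{\{x\}}}$ under $\hat P$, from every state.
> 3. Play $a_t=\pi(s_t)$, observe $(r_t,s_{t+1})$, and update the counts and estimates.

Each replanning step solves one discounted MDP. The analysis uses two properties of the algorithm, proved in Appendix C.1.

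**Lemma 4.1.** *On every MDP and from every initial state, LGGL satisfies:*

1. *If $2M\le u\le T$, then $\mathbb E\sum_{t=u+1}^T\big(v_{K_t}(s_t)-r_t\big)\le22\delta T$.*
2. *If $u\ge8M\,d(B)$, then $\mathbb P(s_1,\dots,s_u\notin B)\le4\delta$.*

### 4.1 Learning at One Horizon

Following the hybrid scheme of Xu & Gan, we use LGGL to warm-start an average-reward algorithm ALG. Let $\mathsf{Reg}(c,T)\ge0$ be an upper bound on ALG's regret $n\rho-\mathbb E\sum_{t\le n}r_t$. We require it to hold for all run lengths $n\le T$, all initial states, and all weakly communicating MDPs with $\mathrm{sp}(h)\le c$.

**LGGL-RL** splits the first $u$ steps into $\lceil\log_2T\rceil$ nearly equal pieces. It runs a fresh copy of LGGL with $\epsilon=1$ on each piece, and then runs ALG. Let $M_1=\mathcal O(S^9A^4)$ be the value of $M$ at $\epsilon=1$.

**Theorem 4.2.** *Let $T\ge2$ and $1\le\tau_-\le T\le\tau_+$, and suppose that no critical time lies in $(\tau_-,\tau_+)$. If $9M_1\tau_-\lceil\log_2T\rceil\le u\le T$, then LGGL-RL satisfies*

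$$
\mathcal R(u,T)\le\mathsf{Reg}(4\tau_-,T)+5\tau_-+\frac{6ST^2}{\tau_+}.
$$

The proof is in Appendix C.2. The algorithm of Boone & Zhang (2024) has $\mathsf{Reg}(c,T)=\tilde{\mathcal O}(\sqrt{cSAT})$ once $T$ exceeds a fixed polynomial in $c,S,A$, without knowing $c$. So for $T$ above a fixed polynomial in $\tau_-,S,A$, the choice $u=\lceil\sqrt T\rceil$ gives

$$
\mathcal R(u,T)=\tilde{\mathcal O}\big(\sqrt{\tau_-SAT}\big)+\mathcal O\big(ST^2/\tau_+\big),
$$

with no knowledge of the critical times.

**Remark 4.3 (Both Terms Are Needed).** A communicating MDP has no critical time above its diameter. We may then take $\tau_-$ to be the diameter and $\tau_+=\infty$, which recovers the minimax rate of Jaksch et al. (2010). The new case is $\tau_+<\infty$, where $T$ can be far below the diameter. A term of order $T^2/\tau_+$ is unavoidable there (Appendix A).

### 4.2 Learning at All Horizons

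Our main result concerns LGGL itself, which does not know $T$.

**Theorem 4.4.** *On every MDP and from every initial state, LGGL satisfies:*

1. *$e_\epsilon(T)\le\epsilon$ for every $T$ such that no critical time lies in $(T/\Lambda,\Lambda T)$.*
2. *The number of lost doublings obeys*
$$\mathcal L_\epsilon\le m\big(\log_2(S\Lambda^3)+4\big)=\mathcal O\big(m\log(SA/\epsilon)\big),\qquad m\le S .$$

The proof (Appendix C.3) shows that the learner finds a landmark during the warm-up and then applies Theorem 3.3. Between consecutive values of $D_k$, the same landmark serves every horizon, so the losses telescope.

The bound involves no diameter, span, mixing time, smallest transition probability or largest horizon. For example, take $\epsilon=1/J$ and let $T=2^j$ with $j$ uniform in $\{0,\dots,J-1\}$. Then $e_\epsilon(T)$ has mean $\mathcal O(m\log(SAJ)/J)$, which tends to zero uniformly over all MDPs of the given size.

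The analysis also bounds the usual regret, with no warm-up (Appendix C.4).

**Corollary 4.5.**

1. *On every MDP, LGGL satisfies*
$$\sum_j\max_{T\in I_j}\Big(\frac{\mathcal R(0,T)-\mathrm{sp}(V_T)}{T}-\epsilon\Big)_+\le2\log_2\Lambda+3=\mathcal O\big(\log(SA/\epsilon)\big).$$
2. *Suppose that $\sum_{s'}P_a(s,s')\min_\pi\mathbb E^\pi_{s'}[H_{\{s\}}]\le\kappa$ for all $(s,a)$. Then LGGL with accuracy $\epsilon/(2+\kappa)$ satisfies*
$$\sum_j\max_{T\in I_j}\Big(\frac{\mathcal R(0,T)}{T}-\epsilon\Big)_+=\mathcal O\Big(m\log\frac{(1+\kappa)SA}{\epsilon}\Big).$$

The door of Section 2.1 shows that the term $\mathrm{sp}(V_T)$ in part 1 is needed up to a constant factor. The condition in part 2 limits the expected time to undo one step. It places no bound on the diameter.

### 4.3 Optimality of the Number of Lost Doublings

**Theorem 4.6.** *Let $\epsilon\le1/100$, and let $L$ be an integer with $1\le L\le S/4$. For every learner, even one that is told $T$, there is a weakly communicating MDP with $m\le2L+1$ on which*

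$$
\mathcal L_\epsilon\ge\frac{3L}{10}\Big\lfloor\log_2\frac{SA}{10^5\epsilon}\Big\rfloor .
$$

*If the learner has $\mathcal R(0,T)=o(T)$ on every weakly communicating MDP, then the supremum of $\mathcal L_\epsilon$ over such MDPs is infinite.*

The proof (Appendix C.5) hides $L$ rewarding states behind rare transitions at widely separated scales. Each rewarding state eventually decays into a barren one, which cancels its long-run benefit. The learner must therefore search anew at every scale.

Take $L=\lfloor S/4\rfloor$. For $S\ge4$, $\epsilon\le1/100$ and $SA/\epsilon\ge10^6$, Theorems 4.4 and 4.6 give

$$
\inf_{\text{learner}}\ \sup_{\mathcal M}\ \mathcal L_\epsilon=\Theta\big(S\log(SA/\epsilon)\big).
$$

## 5 Conclusion

Every horizon has a hard MDP, but each MDP is hard only near its own critical times. A lookahead that grows in proportion to elapsed time loses the optimal number of doublings, up to a constant. This supports, with a different algorithm, the two procedures that Xu & Gan test empirically: increasing the depth and warm-starting an average-reward method.

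The results have limits. They do not prevent irreversible mistakes, which no learner can avoid in general. The polynomial $\Lambda$ is large, and we have not optimized it. When $m$ is of order $S$, the worst-case guarantee is informative only over an exponentially wide range of horizons, and Theorem 4.6 shows that the count cannot be reduced.

## A Technical Details of Section 2

**Proof of Theorem 2.2.** Start at a state of $\mathcal S\setminus B$ that attains the maximum in $d(B)$. One way to reach $B$ is to follow the learner for $u$ steps and then home to $B$. Hence $d\le u+d\,\mathbb P(H_B>u)$, which gives $\mathbb P(H_B>u)\ge1-u/d$.

The runs in the two versions can be coupled to agree up to and including the first action taken in $B$. Condition on a history with $H_B>u$. The value $V:=V_{T-u}(s_{u+1})$ is the same in both versions.

The first action in $B$ is correct in at most one version. So the learner's two expected rewards sum to at most the reward of following the learner to $B$ and then acting correctly. That reward is at most $V$, so the average conditional regret is at least $V/2$. On all other histories the conditional regret is nonnegative. The average of $\mathcal R(u,T)$ is therefore at least

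$$
\frac12\Big(1-\frac ud\Big)\min_{s\in\mathcal S\setminus B}V_{T-u}(s). \tag{2}
$$

Homing to $B$ gives $V_{T-u}(s)\ge T-u-d-1\ge T-2d\ge T/2$. So (2) is at least $T/8$. ∎

**The term $T^2/\tau_+$ in Remark 4.3.** Let $\mathcal S\setminus B=\{x\}$, and let every action move from $x$ into $B$ with probability $1/\tau_+$. After a door is placed on $B$, every hitting time is either 1 or at least $\tau_+$. For $6\le T\le\tau_+$ and $u\le T/2$, we have

$$V_{T-u}(x)=\mathbb E(T-u-H_B-1)_+=\Omega(T^2/\tau_+).$$

The derivation of (2) did not use $T\ge4d$, so the regret is $\Omega(T^2/\tau_+)$.

## B Technical Details of Section 3

**Lemma B.1.** *Let $d=d(B)<\infty$, let $b\in B$, and let $C\supseteq B\setminus\{b\}$. Run any policy from $b$ until a stopping time of mean at most $n$. The run visits $C$ with probability at most $(n+2d)/d(C)$.*

*Proof.* Let $q$ be this probability, and suppose that $q>0$. From an arbitrary state, home to $B$. If $C$ has not been visited, the state is now $b$.

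Now repeat the following round until $C$ is visited: run a fresh copy of the given policy, then home to $B$. A round has mean length at most $n+d$. It visits $C$ with probability at least $q$, and otherwise it ends at $b$. Hence $d(C)\le d+(n+d)/q\le(n+2d)/q$. ∎

### B.1 Proof of Theorem 3.2

Write $B=B_k$ and $C_y=(B\setminus\{b\})\cup\{y\}$. Call a state $y$ *near* if $d(C_y)\le\tau_-$, and *far* otherwise.

- The landmark $b$ is near, because $C_b=B$.
- Every other landmark is far, because $d(B\setminus\{b\})\ge D_{k-1}>\tau_-$.
- Every far state has $d(C_y)\ge\tau_+$, because $d(C_y)$ is critical or infinite.

Define $\mathcal M_b$ from $\mathcal M$ by redirecting to $b$ every transition from a near state to a far state. In a far state, every action gives reward 0 and leads to $b$.

*Part 2.* Runs from $b$ in the two MDPs agree until the run in $\mathcal M$ visits a far state. Apply Lemma B.1 with $C=C_y$ for each far $y$ and take a union bound. The probability of such a visit is at most $S(n+2\tau_-)/\tau_+\le3Sn/\tau_+$.

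*Part 1.* In $\mathcal M$, homing to $B$ reaches $b$ or a far state in mean time at most $\tau_-$. So in $\mathcal M_b$ it reaches $b$ from any near state in mean time at most $\tau_-$.

Let $y$ be near. In $\mathcal M$, homing from $b$ to $C_y$ reaches $y$ or a far state in mean time at most $\tau_-$. By the bound above, a far state comes first with probability at most $3S\tau_-/\tau_+\le1/2$. In that case the run in $\mathcal M_b$ is back at $b$ and can try again. So in $\mathcal M_b$, the state $y$ is reached from $b$ in mean time at most $2\tau_-$.

The near states thus form a closed communicating class of diameter at most $3\tau_-$, and the far states are transient. On near states the bias has span at most $3\tau_-$. On far states it equals $h(b)-\rho$. Hence $\mathrm{sp}(h)\le3\tau_-+1\le4\tau_-$. ∎

### B.2 Proof of Theorem 3.3

Write $B=B_k$, $d=D_k$ and $\beta=1-1/K$. We have $d\le T/\Lambda\le\delta K$ and $d(B\setminus\{b\})\ge D_{k-1}\ge\Lambda T$. We repeatedly use $\beta^n\ge1-n/K$.

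*Part 1.* From any state $s$, home to $B$ and then act optimally. Let $\ell(s)$ be the probability that homing ends outside $b$. Then

$$v_K(s)\ge v_K(b)-d/K-\ell(s).$$

Apply Lemma B.1 with $C=B\setminus\{b\}$ to the given run followed by homing. This gives $\mathbb E\,\ell(s)\le(T+3d)/(\Lambda T)\le\delta$. Since $d/K\le\delta$, part 1 follows.

*Part 2.* Fix an integer $1\le n\le T/\Lambda$. From $b$, follow the optimal $n$-step policy and then home to $B$. By Lemma B.1, this run ends outside $b$ with probability $q\le3(n+d)/(\Lambda T)$. Continuing optimally afterwards shows that

$$
v_K(b)\ge\frac{\beta^n}{K}V_n(b)+\Big(1-\frac{n+d}{K}-q\Big)v_K(b).
$$

Rearrange and multiply by $K/(n+d)$. Using $K\le T$ and $n/K\le\delta$, we get

$$
\Big(1+\frac3\Lambda\Big)v_K(b)\ge(1-\delta)\frac{V_n(b)}{n+d}.
$$

Maximizing over $n$ gives $v_K(b)\ge F_{k,b}(T/\Lambda)-2\delta$. Also,

$$V_T(b)/T\le(1+d/T)F_{k,b}(T)\le F_{k,b}(T)+\delta .$$

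These two inequalities prove part 2.

*Part 3.* Apply Theorem 3.2 with $\tau_-=T/\Lambda$, $\tau_+=\Lambda T$ and $n=T$. Let $\rho$ be the gain of $\mathcal M_b$.

Sum the optimality equation along a run in $\mathcal M_b$. This shows that every policy earns at most $T\rho+4\tau_-$ in $T$ steps, in expectation. It also shows that a maximizing policy earns at least $K\rho-4\tau_-$ in a $K$-run. For either kind of run, the coupling with $\mathcal M$ fails with probability at most $3S/\Lambda$. Using $v_K^\pi=\mathbb E^\pi R(s_\zeta,a_\zeta)$, we obtain

$$
\frac{V_T(b)}T\le\rho+\frac{4+3S}{\Lambda},
\qquad
v_K(b)\ge\rho-4\delta-\frac{3S}\Lambda .
$$

Since $(4+6S)/\Lambda\le\delta$, part 3 follows. ∎

## C Technical Details of Section 4

### C.1 Proof of Lemma 4.1

Call the estimates *accurate* if $|\hat R-R|\le\theta$ on every known pair and $(1-2\theta)P\le\hat P\le P$ on every known triple, before any normalization. Accurate estimates never need to be normalized.

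**Step 1: Accuracy.** Generate in advance an i.i.d. sequence of outcomes for each pair. Consider a triple of probability $p>0$, and let $N$ be the index of its $n_0$-th occurrence. Then $Np$ has mean $n_0$ and variance at most $n_0$.

By Chebyshev's inequality, $|Np-n_0|\le\theta n_0$ except with probability $1/(\theta^2n_0)$. In that case $(1-2\theta)p\le(1-\theta)n_0/N\le p$. The same failure bound holds for each reward average. So the estimates are accurate at all times, except with probability $S^2A/(\theta^2n_0)\le\delta$.

**Step 2: Perturbation.** For a stochastic matrix $P$, let $G=(I+(K-1)(I-P))^{-1}$. Then $G(s,x)=\mathbb P_s(s_\zeta=x)$.

Give each arc $s\to s'$ with $s'\neq s$ the weight $(K-1)P(s,s')$. Give each rooted spanning forest, with arcs directed toward the roots, the product of its arc weights. The matrix-forest theorem (Chebotarev & Agaev, 2002) states that

$$
G(s,x)=\frac{\text{total weight of the forests in which the tree of } s \text{ has root } x}{\text{total weight of all forests}} .
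$$

A forest has fewer than $S$ arcs, and $(1-2\theta)^S\ge1-\delta$. Suppose each off-diagonal entry of $P$ is multiplied by a factor in $[1-2\theta,1]$. Then each entry of $G$ changes by a factor in $[1-\delta,(1-\delta)^{-1}]$, whatever the value of $K$.

**Step 3: Exploitation.** Fix a time at which the estimates are accurate, with state $s$ and depth $K$. In this step and the next, "unknown" refers to that time, and all policies are stationary and deterministic.

Let $\nu^\pi$ be the probability that an unknown item occurs in a $K$-run of $\pi$ from $s$, and let $\nu=\max_\pi\nu^\pi$.

Define the *truncated model* as follows. Unknown pairs have reward 0. When an unknown triple is drawn, we record its occurrence, but the state stays where it is. True and truncated runs agree until an unknown item occurs. So $\nu^\pi$ is the same in both models, and their values $v^\pi_K(s)$ differ by at most $\nu$.

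By Step 2, values in the truncated model and in $(\hat P,\hat R)$ differ by at most $\delta+\theta\le2\delta$. The exploiting policy $\hat\pi$ therefore satisfies

$$
v_K^{\hat\pi}(s)\ge v_K(s)-2\nu-4\delta. \tag{3}
$$

**Step 4: Probing.** We claim that some probe policy $\sigma$ satisfies

$$
\nu^\sigma\ge\frac{\nu}{2S^2A}. \tag{4}
$$

Assume $\nu>0$ and work in the truncated model. By a union bound, there are a policy $\pi$ and an unknown item that occurs under $\pi$ with probability at least $\nu/(S^2A)$. Let $(x,a)$ be the pair underlying this item. Then $\pi(x)=a$.

For any policy that plays $a$ at $x$, put

$$
g=G(x,x),\qquad f(y)=\mathbb E_y(1-1/K)^{H_{\{x\}}}=\frac{G(y,x)}{G(x,x)} .
$$

A $K$-run from $s$ plays at $x$ with probability $f(s)$. By memorylessness, the item occurs with probability $f(s)\phi$, where $\phi$ is its probability of occurring in a $K$-run from $x$.

If the item is the pair, then $\phi=1$. Suppose it is a triple of probability $p$. A $K$-run from $x$ has $pKg$ occurrences in expectation. After the first occurrence, the run continues from $x$ with probability $1-1/K$. Hence

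$$\phi=\frac{pKg}{1+p(K-1)g}.$$

In both cases $\phi$ is a nondecreasing function of $g$, and $\phi(cg)\ge c\,\phi(g)$ for $c\in[0,1]$.

Let hats denote the same quantities under $\hat P$. The probe $\sigma$ for $(x,a)$ maximizes $\hat f(y)$ for all $y$. Among policies that play $a$ at $x$, it therefore also maximizes

$$\hat g=\Big(K-(K-1)\sum_y\hat P_a(x,y)\hat f(y)\Big)^{-1}.$$

Apply Step 2 to both $\sigma$ and $\pi$. This gives $f^\sigma(s)\ge(1-\delta)^4f^\pi(s)$ and $g^\sigma\ge(1-\delta)^2g^\pi$. Since $(1-\delta)^6\ge1/2$, claim (4) follows.

**Step 5: Counting.** Fix $j$ with $2^j\ge M$, and let $K=2^j/M$. For $t\in I_j$, let $\nu_t$ be the value of $\nu$ at time $t$. Let $\mathcal G_t$ be the event that the estimates are accurate at time $t$. Both are determined before the replanning coin is tossed.

Each replanning starts a $K$-run. The last run in $I_j$ is cut short, and for this argument we imagine it completed. Call a run *informative* if it contains an item that was unknown when the run began.

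Unknown items occur at most $S^2An_0$ times in total. So at most $S^2An_0+1\le2S^2An_0$ runs that start in $I_j$ are informative.

On $\mathcal G_t$, by (4), an informative run starts at time $t$ with conditional probability at least

$$\frac1K\cdot\frac{\delta}{SA}\cdot\frac{\nu_t}{2S^2A}.$$

Therefore $\sum_{t\in I_j}\mathbb E[\nu_t\mathbb I\{\mathcal G_t\}]\le4KS^5A^3n_0/\delta=\delta2^j$. Together with Step 1, this gives

$$
\sum_{t\in I_j}\mathbb E\,\nu_t\le2\delta\,2^j. \tag{5}
$$

**Step 6: Part 1.** Let $\pi_t$ be the policy used at time $t\in I_j$. Let $w_t$ be the expectation of $v_K^\pi(s_t)$ when $\pi$ is freshly drawn at time $t$. By (3), Step 1 and the probing probability $\delta$,

$$w_t\ge\mathbb E\,v_K(s_t)-2\,\mathbb E\,\nu_t-6\delta.$$

Put $y_{2^j}=w_{2^j}$, and put $y_{t+1}=\mathbb E\,v_K^{\pi_t}(s_{t+1})$ for $t\in I_j$. All these numbers lie in $[0,1]$. The replanning rule gives the first equality below, and the Bellman equation gives the second:

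$$
w_t+(K-1)y_t=K\,\mathbb E\,v_K^{\pi_t}(s_t)=\mathbb E\,r_t+(K-1)y_{t+1}.
$$

So $w_t-\mathbb E\,r_t$ sums to at most $K\le\delta2^j$ over any subinterval of $I_j$. By (5), $\mathbb E[v_K(s_t)-r_t]$ then sums to at most $11\delta2^j$ over any such subinterval.

Every $I_j$ that meets $(u,T]$ has $M\le2^j\le T$, and these powers of two sum to less than $2T$. This proves part 1.

**Step 7: Part 2.** Choose $j$ with $2^{j+1}\le u<2^{j+2}$. Then $I_j\subseteq[1,u]$ and $K=2^j/M\ge2d(B)$.

Suppose that $s_1,\dots,s_u\notin B$. Then every triple that enters $B$ is unknown throughout $I_j$. A $K$-run that homes to $B$ enters it with probability at least $1-d(B)/K\ge1/2$. So $\nu_t\ge1/2$ for all $t\in I_j$. By (5), this event has probability at most $4\delta$. ∎

### C.2 Proof of Theorem 4.2

If $\tau_+<6ST$, the bound exceeds $T$ and there is nothing to prove. Otherwise, Theorem 3.2 applies and gives an index $k$ with $d(B_k)\le\tau_-$.

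Each piece of the warm-up has length at least $8M_1\tau_-$. By Lemma 4.1(2), it misses $B_k$ with conditional probability at most $1/10$. So the whole warm-up misses $B_k$ with probability at most $1/T$. This event contributes at most $1\le\tau_-$ to the regret.

On the complementary event, condition on the history up to the first visit to a landmark $b$. Let $\rho$ be the gain of $\mathcal M_b$. Consider two continuations, and their expected rewards in $\mathcal M_b$ over steps $u+1,\dots,T$.

- The first is the learner itself. It earns at least $(T-u)\rho-\mathsf{Reg}(4\tau_-,T)$.
- The second follows the learner through step $u$ and then plays the optimal $(T-u)$-step policy of $\mathcal M$. It earns at most $(T-u)\rho+4\tau_-$.

In $\mathcal M$, the difference between the two expected rewards is the conditional regret. By Theorem 3.2(2) with $n=T$, each expected reward changes by at most $3ST^2/\tau_+$ between $\mathcal M_b$ and $\mathcal M$. Adding these terms proves the bound. ∎

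### C.3 Proof of Theorem 4.4

Fix $k$ with $D_k<\infty$. Let $b$ be the first element of $B_k$ that LGGL visits, or a fixed element of $B_k$ if it visits none. LGGL does not know the horizon, so the law of $b$ does not depend on $T$. Thus $F_k:=\mathbb E\,F_{k,b}$ is a single nondecreasing function with values in $[0,1]$.

We claim that whenever $\Lambda D_k\le T\le D_{k-1}/\Lambda$,

$$
e_\epsilon(T)\le\epsilon+F_k(T)-F_k(T/\Lambda). \tag{6}
$$

Let $u=\lceil\delta T\rceil$, so that $u\le2\delta T$. We have $u\ge\delta\Lambda D_k\ge8MD_k$. By Lemma 4.1(2), the learner visits $B_k$ by time $u$, except with probability $4\delta$. For $u<t\le T$,

$$\frac{T}{\delta\Lambda}=\frac{\delta T}{2M}\le K_t\le T,$$

so Theorem 3.3 applies with $K=K_t$.

Condition on a history that first reaches $B_k$, at $b$, by time $u$. Following the learner from there through step $u$, and then acting optimally, is a policy that runs from $b$ for at most $T$ steps. Rewards are nonnegative, so conditionally

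$$\mathbb E\,V_{T-u}(s_{u+1})\le V_T(b).$$

Write $\Gamma=F_{k,b}(T)-F_{k,b}(T/\Lambda)\ge0$. Parts 1 and 2 of Theorem 3.3 give, conditionally,

$$
\mathbb E\,v_{K_t}(s_t)\ge V_T(b)/T-\Gamma-7\delta\qquad(u<t\le T).
$$

Sum over $t$ and remove the conditioning. We obtain

$$
\mathbb E\Big[V_{T-u}(s_{u+1})-\sum_{t=u+1}^Tv_{K_t}(s_t)\Big]\le u+T\,\mathbb E\,\Gamma+7\delta T+4\delta T .
$$

Adding Lemma 4.1(1) gives $\mathcal R(u,T)\le T\,\mathbb E\,\Gamma+35\delta T$. Since $35\delta\le\epsilon$ and $u\le\lceil\epsilon T\rceil$, claim (6) follows.

*Part 1.* Choose $k$ with $D_k\le T<D_{k-1}$. Each of these two numbers is critical or infinite, so $\Lambda D_k\le T\le D_{k-1}/\Lambda$. By Theorem 3.3(3), the argument above goes through with $\Gamma=0$.

*Part 2.* Cover the finite $D_k$ by $m$ intervals $[x,Sx]$, and enlarge each one to $[x/\Lambda,S\Lambda x]$. An enlarged interval meets at most $\log_2(S\Lambda^2)+2$ of the intervals $[2^j,2^{j+1})$. Each such $j$ contributes at most 1 to $\mathcal L_\epsilon$.

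Since $D_S=1$ is covered, the rest of $[1,\infty)$ consists of at most $m$ intervals. On each of them, (6) holds with a single value of $k$. Put $c=\lceil\log_2\Lambda\rceil$. The ranges $I_j$ inside one such interval contribute at most

$$
\sum_j\big(F_k(2^{j+1})-F_k(2^{j-c})\big)\le c+1\le\log_2\Lambda+2 .
$$

Adding the two contributions gives $\mathcal L_\epsilon\le m(\log_2(S\Lambda^3)+4)$. ∎

### C.4 Proof of Corollary 4.5

*Part 1.* Let $\underline V_n=\min_sV_n(s)$ and $F(x)=\max_{1\le n\le x}\underline V_n/n$, with $F(x)=0$ for $x<1$. Let $\underline v=\min_sv_K(s)$ and $\beta=1-1/K$.

Playing the optimal $n$-step policy first shows that $\underline v\ge\beta^n\underline V_n/K+\beta^n\underline v$. Since $K(1-\beta^n)\le n$, it follows that $\underline v\ge\underline V_n/n-n/K$.

Let $T\ge\Lambda$ and $u=\lceil\delta T\rceil$. For $u<t\le T$ we have $K_t\ge T/(\delta\Lambda)$, and hence $v_{K_t}(s_t)\ge F(T/\Lambda)-\delta$. By Lemma 4.1(1), the learner earns at least $TF(T/\Lambda)-25\delta T$ in expectation. Also, $V_T(s_1)\le TF(T)+\mathrm{sp}(V_T)$.

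The summand at $T$ is therefore at most $F(T)-F(T/\Lambda)$. As in Appendix C.3, these terms sum to at most $\log_2\Lambda+2$. The ranges with $2^j<\Lambda$ add at most $\log_2\Lambda+1$.

*Part 2.* Homing back to $s$ shows that $V_n(s')\ge V_n(s)-\min_\pi\mathbb E^\pi_{s'}[H_{\{s\}}]$. Also $V_n\le V_{n-1}+1$. So every summand in (1) is at most $1+\kappa$, and

$$\mathcal R(0,T)\le\mathcal R(u,T)+(1+\kappa)u.$$

With $\epsilon'=\epsilon/(2+\kappa)$ and $u=\lceil\epsilon'T\rceil$, this gives

$$
\Big(\frac{\mathcal R(0,T)}T-\epsilon\Big)_+\le\big(e_{\epsilon'}(T)-\epsilon'\big)_++\min\Big\{1,\frac{1+\kappa}T\Big\}.
$$

Theorem 4.4 bounds the sum of the first terms. The second terms sum to $\mathcal O(\log(2+\kappa))$. ∎

### C.5 Proof of Theorem 4.6

Let $w=\lfloor\log_2(SA/(10^5\epsilon))\rfloor$. For the first claim we may assume $w\ge1$. We build MDPs $\mathcal M_0,\dots,\mathcal M_L$ one stage at a time.

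**Construction.** Arrange $S-2L$ states on a cycle that contains the initial state $s_1$. In these states, action 1 gives reward $1/2$ and advances along the cycle. Every other pair on the cycle is a *try*, which gives reward 0 and stays in place. The number of such pairs is

$$Z=(S-2L)(A-1)\ge\max\{SA/4,\,2L\}.$$

The remaining states are $x_1,y_1,\dots,x_L,y_L$. In $\mathcal M_0$ they are unreachable, give reward $1/2$, and lead to $s_1$.

To obtain $\mathcal M_i$ from $\mathcal M_{i-1}$, choose a try $z$ not used before and numbers $p,q\in(0,1)$. Then make three changes.

- The try $z$ now leads to $x_i$ with probability $p$.
- State $x_i$ gives reward 1 and moves to $y_i$ with probability $q$, under every action.
- State $y_i$ gives reward 0 and moves to $s_1$ with probability $q$, under every action.

In each case, the state otherwise stays in place.

All these MDPs are weakly communicating. The set that consists of $s_1$ and all $x_i,y_i$ shows that $D_{2L+1}\le S$, so $m\le2L+1$. If $\mathcal L_\epsilon=\infty$ on one of these MDPs, we are done. Assume otherwise.

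**The learner makes few tries.** In $\mathcal M_{i-1}$, put $h(y_l)=-1/(2q_l)$ for $l<i$, where $q_l$ is the parameter of stage $l$. Put $h=0$ elsewhere. Direct substitution gives

$$
R(s,a)+\sum_{s'}P_a(s,s')h(s')-h(s)=\tfrac12-\tfrac12\,\mathbb I\{(s,a)\text{ is a try}\}. \tag{7}
$$

Let $C\ge1$ bound both $\mathrm{sp}(h)$ and the mean time that action 1 needs to reach any given cycle state from any state. Let $N(T)$ be the expected number of tries that the learner makes in $\mathcal M_{i-1}$ at horizon $T$.

Sum (7) for the learner and for the policy that always plays action 1. This gives

$$\mathcal R(u,T)\ge\tfrac12\big(N(T)-u\big)-2C .$$

Since $\mathcal L_\epsilon<\infty$, we have $e_\epsilon(T)\le2\epsilon$ for all large $T$. Hence $N(T)\le6\epsilon T$ for all large $T$.

**The learner misses the new state.** Suppose that $p\le1/C$, $T\ge100/p$ and $qT\le1/100$. Let $u=\lceil\epsilon T\rceil$, so that $u\le T/50$.

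From any state other than $x_i$ and $y_i$, a policy that knows $z$ reaches $x_i$ in mean time at most $C+1/p\le T/50$. It then stays there until the end with probability at least $0.99$. So $V_{T-u}\ge0.95T$ at all such states of $\mathcal M_i$.

Let $\alpha$ be the probability that the learner enters $x_i$ within $T$ steps. Its runs in $\mathcal M_i$ and $\mathcal M_{i-1}$ can be coupled to agree until it does. So $\alpha$ is at most $p$ times the expected number of plays of $z$ in $\mathcal M_{i-1}$.

By (7), the learner's expected reward after the warm-up is at most $T/2+C\le0.51T$ in $\mathcal M_{i-1}$. It is therefore at most $(0.51+\alpha)T$ in $\mathcal M_i$. The benchmark is at least $(0.95-\alpha)T$, so $e_\epsilon(T)\ge0.44-2\alpha$ in $\mathcal M_i$.

At least $Z/2$ tries are still unused. Averaging over them gives

$$
\operatorname{avg}_z\,e_\epsilon(T)\ge0.44-\frac{4p\,N(T)}{Z}. \tag{8}
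$$

**Choosing the parameters.** The interval $[100/p,\ Z/(200\epsilon p)]$ contains at least $w$ powers of two. Let $\mathcal W_i$ consist of $w$ of them. Choose $p\le1/C$ small enough that:

- $N(T)\le6\epsilon T$ for all $T\in\mathcal W_i$;
- $\mathcal W_i$ lies above all earlier sets $\mathcal W_l$;
- $3pT\le1/(100L)$ for every $T$ in an earlier set.

Then choose $q$ so that $qT\le1/100$ on $\mathcal W_i$. The right side of (8) is at least $0.32$ on $\mathcal W_i$. So some $z$ satisfies $\sum_{T\in\mathcal W_i}e_\epsilon(T)\ge0.32w$, and we fix that $z$.

Consider the effect of this stage on an earlier horizon $T$. The law of the trajectory changes by at most $pT$ in total variation. The optimal values at states other than $x_i,y_i$ change by at most $pT^2$. So $e_\epsilon(T)$ changes by at most $3pT$, and all later stages together change it by at most $0.01$. In $\mathcal M_L$, therefore,

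$$
\mathcal L_\epsilon\ge\sum_{i=1}^L\sum_{T\in\mathcal W_i}\big(e_\epsilon(T)-\epsilon\big)\ge(0.32-0.01-0.01)\,Lw=\frac{3Lw}{10}.
$$

**Learners with sublinear regret.** In $\mathcal M_0$ we have $N(T)=2\mathcal R(0,T)$. If this is $o(T)$, then for every $\eta>0$ we have $N(T)\le6\eta T$ for all large $T$. Carry out the first stage with the interval $[100/p,\ Z/(200\eta p)]$. By (8), some resulting MDP has

$$\mathcal L_\epsilon\ge0.3\,\Big\lfloor\log_2\frac{SA}{10^5\eta}\Big\rfloor .$$

This is unbounded as $\eta\to0$. ∎
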